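\documentclass[11pt]{article}

\usepackage[letterpaper,margin=2.4cm]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage{microtype}
\usepackage[breaklinks]{hyperref}

\newcommand{\ALG}{\mathcal{ALG}}
\newcommand{\OPT}{\mathcal{OPT}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\cost}{\mathrm{cost}}
\newcommand{\scost}{\mathrm{cost}^{\mathit{space}}}
\newcommand{\tcost}{\mathrm{cost}^{\mathit{time}}}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\elem}{elem}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\theoremstyle{definition}
\newtheorem{example}{Example}

\title{Online $k$-Way Matching with Delays via Expiring Tickets}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the $k$-MPMD problem, requests arrive over time and must be partitioned online into sets of size $k$. The cost is the total $k$-point distance of the sets plus the total waiting time. Melnyk, Wang and Wattenhofer proved that, for fixed $k$, every $n$-point $H$-metric known in advance admits a randomized $O(\log n)$-competitive algorithm against an oblivious adversary. Their proof embeds the space into a tree, reduces the height of the tree, and analyzes a timer on each edge in phases. We give a short proof that uses no tree, no phases and no external theorem. Each request receives a few tickets with random expiry times, and $k$ requests are matched as soon as they hold the same unexpired tickets. By counting modulo $k$, the analysis reduces to bounding how long the members of a single optimal set hold different tickets. The resulting competitive ratio is at most $15k^2(1+\ln n)$ for every $k\ge2$.
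\end{abstract}

\section{Introduction}

A platform for a $k$-player game has to divide the arriving players into tables of $k$. Players want opponents who resemble them, and they want to start soon. The longer the platform waits, the better the tables it can form, so it has to trade one wish against the other without knowing who will arrive next.

For $k=2$, Emek, Kutten and Wattenhofer~\cite{EKW} formalized this task as \emph{Min-cost Perfect Matching with Delays (MPMD)}. Azar, Chiplunkar and Kaplan~\cite{ACK} gave a randomized $O(\log n)$-competitive algorithm for metric spaces with $n$ points and asked about larger $k$. Melnyk, Wang and Wattenhofer~\cite{MWW} answered the question. They identified a class of distance functions on $k$ points, the \emph{$H$-metrics}, and their main theorem states that the $k$-way problem, \emph{$k$-MPMD}, has a randomized $O(\log n)$-competitive algorithm on this class for every fixed $k$.

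The proof in~\cite{MWW} first replaces the $H$-metric by an ordinary metric. It then applies the tree embedding of Fakcharoenphol, Rao and Talwar~\cite{FRT} and the height reduction of Bansal et al.~\cite{BBMN}, and places a timer on every edge of the tree. The timers determine the matches, and the matches determine which timers run. Because of this feedback, the analysis has to introduce timers for the adversary as well, cut time into phases at every edge, classify the phases by a residue modulo $k$, and limit the number of consecutive phases for which the adversary does not pay.

Our proof removes the feedback. On arrival, a request receives a set of \emph{tickets}, each with an expiry time. The tickets depend only on its own location and arrival time and on random choices made at the start. Any $k$ open requests with the same unexpired tickets are matched. The analysis has three steps.
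\begin{enumerate}
\item Distant requests hold different tickets until one of them has waited long. Hence the space cost is at most four times the time cost.
\item Requests that hold the same tickets do so forever. Hence the algorithm waits no longer in total than it would if it knew the optimal sets and matched each one when its members' tickets first agree.
\item For a fixed set of requests, the expected time until this happens is $O(\log n)$ times the diameter of the set in space and time.
\end{enumerate}
This proves the theorem of~\cite{MWW} in the same model: the $H$-metric is finite and known in advance, delay costs are linear, and the adversary is oblivious. The logarithm comes from the harmonic-sum calculation of~\cite{FRT}, which takes one paragraph here and is included. We obtain the ratio $15k^2(1+\ln n)$ with no additive term. The dependence on $k$ was not optimized in~\cite{MWW}, and later papers~\cite{KN,ACKPZ} record its bound as $O(k^5\log n)$. For $k=2$, our argument reproves the MPMD upper bound of~\cite{ACK}.

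Section~\ref{sec:related} reviews earlier work and the origins of our ingredients. Sections~\ref{sec:problem} and~\ref{sec:metric} define the problem and the $H$-metrics. We present the algorithm in Section~\ref{sec:algorithm} and analyze it in Section~\ref{sec:analysis}. The appendices prove the two lemmas that adapt known arguments.

\section{Related Work}\label{sec:related}

The first algorithm for MPMD~\cite{EKW} had ratio $O(\log^2n+\log\Delta)$, where $\Delta$ is the aspect ratio of the metric. The edge timers used in~\cite{MWW} go back to Azar et al.~\cite{ACK}. Ashlagi et al.~\cite{Ashlagi} proved a randomized lower bound of $\Omega(\log n/\log\log n)$ for $k=2$. Recently, Azar et al.~\cite{AGLSU} treated more general delay functions for $k=2$. They promote a request up a tree as its delay grows and run a counter-based algorithm at each vertex. The expiry of a ticket plays a role similar to such a promotion.

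A second line of work gives deterministic algorithms whose ratio depends on the number $m$ of requests. For $k=2$, it includes the papers of Bienkowski et al.~\cite{BKS,BKLS} and of Dufay and Wattenhofer~\cite{DW}. On $H$-metrics, Kakimura and Nakayoshi~\cite{KN} obtained the ratio $O(mk^2)$, and Ahmadian et al.~\cite{ACKPZ} obtained $O(k^3\log m)$, both by primal-dual methods. These algorithms need no advance knowledge of the metric. Their bounds do not give the theorem of~\cite{MWW}, since $m$ can be arbitrarily large on a fixed space. We share two ideas with this line of work. One is to charge the space cost of a match to the waiting time of its members~\cite{BKS,ACKPZ}. The other is to match within the classes of a coarsening partition of all requests, matched or not~\cite{BKLS,KN,ACKPZ}. There the partition comes from growing dual variables. Here, whether two requests share a class does not depend on any other request.

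Our random choices are standard. Assigning each point to the first nearby point in a random order is due to Calinescu, Karloff and Rabani~\cite{CKR}, and Fakcharoenphol et al.~\cite{FRT} use one order for a geometric sequence of random radii. The points so assigned belong to the least-element lists of Cohen~\cite{Cohen}. Recording only the radii at which the assignment changes gives the compressed partition sequences of Blelloch, Gupta and Tangwongsan~\cite{BGT}; see also~\cite{BGS}. A ticket is an entry of such a sequence together with an expiry time, which we round to a randomly shifted grid as in geometric approximation~\cite{Arora}. Our second step is an analogue of the fact that greedy bottom-up matching is optimal in an ultrametric; see, e.g.,~\cite{BFT}. What we add is the ticket rule and the resulting analysis of one optimal set at a time.

\section{The $k$-MPMD Problem}\label{sec:problem}

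Fix $k\ge2$. The algorithm is given a set $V$ of $n$ points and a function $d_H:V^k\to[0,\infty)$. The input is a finite sequence $R$ of requests, whose length is a multiple of $k$. A request $\rho$ and its location $\ell(\rho)\in V$ are revealed at its arrival time $t(\rho)\ge0$. A request that has arrived and is not yet matched is \emph{open}.

At any time $t$, the algorithm may irrevocably match $k$ open requests $\rho_1,\dots,\rho_k$. It then pays the \emph{space cost} $d_H(\ell(\rho_1),\dots,\ell(\rho_k))$ and the \emph{time cost} $\sum_i(t-t(\rho_i))$. Every request must eventually be matched. Summing over all matches of an algorithm $\ALG$, we write
\[
\cost_{\ALG}(R)=\scost_{\ALG}(R)+\tcost_{\ALG}(R).
\]
Let $\OPT$ be an optimal offline solution. A randomized algorithm is \emph{$\alpha$-competitive} if $\E[\cost_{\ALG}(R)]\le\alpha\cdot\cost_{\OPT}(R)$ for every $R$. The adversary is oblivious, so $R$ and $\OPT$ do not depend on the random choices.

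\section{The $H$-Metric}\label{sec:metric}

Let $\elem(S)$ denote the set of points that occur in a tuple $S\in V^k$. Following~\cite{MWW}, the function $d_H$ is an \emph{$H$-metric} if it satisfies four axioms.
\begin{description}
\item[$\Pi$.] The value of $d_H$ does not depend on the order of its arguments.
\item[$O_D$.] $d_H(v_1,\dots,v_k)=0$ if and only if $v_1=\dots=v_k$.
\item[$\mathcal S_H$.] If $\elem(S)\subsetneq\elem(S')$, then $d_H(S)\le d_H(S')$. If $\elem(S)=\elem(S')$, then $d_H(S)\le(k-1)\,d_H(S')$.
\item[$\Delta_H$.] For all $a\in V$ and $1\le i\le k$,
\[
d_H(v_1,\dots,v_k)\le d_H(v_1,\dots,v_i,a,\dots,a)+d_H(a,\dots,a,v_{i+1},\dots,v_k).
\]
\end{description}
For example, the diameter of $k$ points in an ordinary metric space is an $H$-metric.

\subsection{Reduction}

As in~\cite{MWW}, the algorithm looks only at distances between pairs of points.

\begin{definition}
For $u,v\in V$, let $d(u,v)=\max\{d_H(u,v,\dots,v),\,d_H(v,u,\dots,u)\}$.
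\end{definition}

From now on, distances and diameters refer to $d$. The following lemma is a variant of the reductions in~\cite{MWW,KN}. Its proof is in Appendix~\ref{app:reduction}.

\begin{lemma}\label{lem:reduction}
If $d_H$ is an $H$-metric, then $d$ is a metric, and for all $v_1,\dots,v_k,a\in V$,
\[
\frac{\diam\{v_1,\dots,v_k\}}{k-1}\;\le\;d_H(v_1,\dots,v_k)\;\le\;\sum_{i=1}^k d(v_i,a).
\]
\end{lemma}

\section{An Algorithm for the $k$-MPMD Problem on $H$-Metrics}\label{sec:algorithm}

Before the first request arrives, the algorithm makes three independent, uniformly random choices: an order $\pi$ of $V$ and two numbers $\beta,\theta\in[0,1)$. The first two are used for space, and the third for time.

\subsection{Leaders}

A \emph{radius} is a number of the form $2^{j+\beta}$ with $j\in\Z$.

\begin{definition}
For a radius $r$, the \emph{leader} $c_r(v)$ of $v\in V$ is the first point in the order $\pi$ whose distance from $v$ is at most $r$. The radius $r$ is a \emph{breakpoint} of $v$ if $c_r(v)\ne c_{2r}(v)$.
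\end{definition}

For all small enough radii, every point is its own leader. For all large enough radii, the first point of $\pi$ is the leader of every point. In particular, each point has finitely many breakpoints.

Let $h_n=1+\frac12+\dots+\frac1n\le1+\ln n$. The next lemma says that a point has few breakpoints and that nearby points tend to share their leaders. We prove it in Appendix~\ref{app:leaders} by the arguments of~\cite{Cohen,FRT}.

\begin{lemma}\label{lem:leaders}
Fix a point $v\in V$ and a nonempty set $S\subseteq V$.
\begin{enumerate}
\item[(a)] The expected number of breakpoints of $v$ is at most $h_n-1$.
\item[(b)] Let $X$ be the sum of all radii $r$ for which $c_r$ is not constant on $S$. Then $\E[X]\le\frac32h_n\diam S$.
\end{enumerate}
\end{lemma}

\subsection{The Ticket Algorithm}

For a radius $r$, the \emph{$r$-ticks} are the times $(j+\theta)r$ with $j\in\Z$. Let $\lceil t\rceil_r$ be the first $r$-tick at or after time $t$.

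\begin{algorithm}[H]
\caption{The ticket algorithm $\ALG$}\label{alg}
\begin{flushleft}
\textbf{When a request $\rho$ arrives at a point $v$:} for every breakpoint $r$ of $v$, give $\rho$ the \emph{ticket}
\[
\bigl(\,r,\ c_r(v),\ \lceil t(\rho)\rceil_r+r\,\bigr).
\]
The last entry is the \emph{expiry time}. The \emph{label} of $\rho$ at a time $t\ge t(\rho)$ is the set of its tickets whose expiry time is greater than $t$.

\medskip
\textbf{At every moment:} while there are $k$ open requests with the same label, match any $k$ such requests.
\end{flushleft}
\end{algorithm}

The empty set counts as a label. The algorithm has to act only at the finitely many arrival and expiry times. We will use two facts that are immediate from the definition. First, a ticket of radius $r$ expires between $r$ and $2r$ time units after it is issued. Second, since the expiry time is part of the ticket, \emph{labels that are equal at some time are equal at all later times}.

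\begin{example}
Let $k=3$, let $u,v,w$ lie at coordinates $0,1,6$ on a line, and let $d_H$ be the diameter. Suppose that $\pi=(w,v,u)$ and $\beta=\theta=0$. Then $u$ has the breakpoints $\frac12$ and $4$, the point $v$ has the breakpoint $4$, and $w$ has none. Two requests that arrive at $v$ at time $1$ each receive the ticket $(4,v,8)$. A third request, arriving at $u$ at time $2$, receives $(\frac12,u,\frac52)$ and $(4,v,8)$. The three are matched at time $\frac52$. Had the third request arrived at $w$, its label would be empty, and the match would take place at time $8$.
\end{example}

We can now state the main theorem.

\begin{theorem}\label{thm:main}
For every $k\ge2$, every $H$-metric on $n$ points and every request sequence $R$, Algorithm~\ref{alg} matches all requests, and
\[
\E[\cost_{\ALG}(R)]\le15k(k-1)\,h_n\cdot\cost_{\OPT}(R).
\]
In particular, it is $O(\log n)$-competitive for every fixed $k$.
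\end{theorem}

\section{Competitiveness Analysis}\label{sec:analysis}

We begin by charging the space cost of the algorithm to its time cost.

\begin{lemma}\label{lem:space}
For all outcomes of the random choices, $\scost_{\ALG}(R)\le4\cdot\tcost_{\ALG}(R)$.
\end{lemma}

\begin{proof}
Consider two requests that are matched together and have locations $u\ne v$. Let $r$ be the largest radius with $c_r(u)\ne c_r(v)$. Then $c_{2r}(u)=c_{2r}(v)$, so $d(u,v)\le4r$. At least one of $c_r(u)$ and $c_r(v)$ differs from this common leader, so one of the two requests received a ticket of radius $r$. The other request did not receive that ticket, because it has a different leader at radius $r$. The labels agree at the time of the match, so the ticket has expired and its owner has waited at least $r$. Hence $d(u,v)$ is at most four times the longer of the two waiting times. This also holds when $u=v$.

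Now suppose that $\rho_1,\dots,\rho_k$ are matched at time $t$, and that $\rho_k$ arrived last. By Lemma~\ref{lem:reduction}, their space cost is at most
\[
\sum_{i=1}^k d\bigl(\ell(\rho_i),\ell(\rho_k)\bigr)\le4\sum_{i=1}^k\bigl(t-t(\rho_i)\bigr).\qedhere
\]
\end{proof}

Next we compare the time cost with the optimal solution. Note that the label of a request remains defined after the request is matched. Let $\mathcal G$ be the partition of $R$ into the sets matched by $\OPT$. The \emph{meeting time} $T_G$ of $G\in\mathcal G$ is the first time at which all members of $G$ have arrived and have the same label. It is finite, since every label is eventually empty.

\begin{lemma}\label{lem:time}
For all outcomes of the random choices, $\ALG$ matches all requests, and
\[
\tcost_{\ALG}(R)\le\sum_{G\in\mathcal G}\sum_{\rho\in G}\bigl(T_G-t(\rho)\bigr).
\]
\end{lemma}

\begin{proof}
Call $\rho\in G$ \emph{unsettled} at time $t$ if $t(\rho)\le t<T_G$. Fix a time $t$, after the algorithm has made its matches at that time, and fix a label. Let $C$ be the set of all requests, open or matched, that have arrived and have this label at time $t$.

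Equal labels stay equal, so each set that $\ALG$ has matched is contained in $C$ or disjoint from it. The same holds for each $G\in\mathcal G$ with $T_G\le t$. All these sets have size $k$, and therefore
\[
\#\{\text{open requests in }C\}\equiv|C|\equiv\#\{\text{unsettled requests in }C\}\pmod k.
\]
The left side is less than $k$ by the matching rule, and the right side is nonnegative. So the left side is at most the right side.

Summing over all labels, there are never more open requests than unsettled ones. In particular, no request is open from time $\max_GT_G$ on. Integrating over $t$ gives the inequality.
\end{proof}

It remains to bound the meeting time of one set. This no longer involves the other requests or the matches of the algorithm.

\begin{lemma}\label{lem:meeting}
Let $G\in\mathcal G$ have the set of locations $S_G$, first arrival time $s_G$ and last arrival time $s_G+\delta_G$. Then
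\[
\E[T_G-s_G]\le h_n\,(3\diam S_G+2\delta_G).
\]
\end{lemma}

\begin{proof}
We drop the subscript $G$ and fix a point $v\in S$. Let $X$ be as in Lemma~\ref{lem:leaders}(b). Let $Y$ be the sum of those breakpoints $r$ of $v$ for which $[s,s+\delta)$ contains an $r$-tick. Given $\pi$ and $\beta$, a breakpoint $r$ is counted in $Y$ with probability at most $\delta/r$, so its expected contribution is at most $\delta$. By Lemma~\ref{lem:leaders}(a), $\E[Y]\le(h_n-1)\delta$.

Consider a radius $r>X+Y$. Since $r>X$, both $c_r$ and $c_{2r}$ are constant on $S$. So either no member of $G$ receives a ticket of radius $r$, or all members do, with the same leader. In the second case, $r$ is a breakpoint of $v$ with $r>Y$. Then $[s,s+\delta)$ contains no $r$-tick, and the expiry times agree as well.

Thus the members of $G$ differ only in tickets of radius at most $X+Y$. These have all expired by time $s+\delta+2(X+Y)$, and so
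\[
\E[T-s]\le\delta+2\,\E[X]+2\,\E[Y]\le\delta+3h_n\diam S+2(h_n-1)\delta\le h_n(3\diam S+2\delta).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
For each $G\in\mathcal G$, the solution $\OPT$ pays a space cost of at least $\diam S_G/(k-1)$ by Lemma~\ref{lem:reduction}. It pays a time cost of at least $\delta_G$, because the first member of $G$ waits for the last. Hence
\begin{align*}
\E[\cost_{\ALG}(R)]
&\le5\,\E[\tcost_{\ALG}(R)]&&\text{(Lemma~\ref{lem:space})}\\
&\le5k\sum_{G\in\mathcal G}\E[T_G-s_G]&&\text{(Lemma~\ref{lem:time})}\\
&\le5k\,h_n\sum_{G\in\mathcal G}(3\diam S_G+2\delta_G)&&\text{(Lemma~\ref{lem:meeting})}\\
&\le5k\,h_n\bigl(3(k-1)\,\scost_{\OPT}(R)+2\,\tcost_{\OPT}(R)\bigr)\\
&\le15k(k-1)\,h_n\cdot\cost_{\OPT}(R).&&\qedhere
\end{align*}
\end{proof}

\section{Discussion}

Each part of the ticket rule has one purpose. Adding $r$ to the expiry time lets waiting pay for distance. Rounding to a tick lets requests with different arrival times receive identical tickets. Issuing tickets only at breakpoints makes the rounding cost $O(\log n)\,\delta_G$ in expectation, whatever the aspect ratio of the metric.

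One factor $k$ in Theorem~\ref{thm:main} arises because all $k$ members of a set wait for its meeting time. The factor $k-1$ comes from axiom $\mathcal S_H$. If that axiom holds with a constant $\gamma\ge1$ in place of $k-1$, as in~\cite{KN}, the same proof gives the ratio $15\gamma k\,h_n$. For the diameter cost, where $\gamma=1$, this is $O(k\log n)$. We do not know the best possible dependence on $k$.

\begin{thebibliography}{99}
\small

\bibitem{ACKPZ}
S.~Ahmadian, S.~Chawla, R.~Kumar, M.~Purohit and S.~Zhang.
A general framework for matching with delays.
arXiv:2610.21285, 2026.

\bibitem{Arora}
S.~Arora.
Polynomial time approximation schemes for Euclidean traveling salesman and other geometric problems.
\emph{J. ACM} 45(5), 1998.

\bibitem{Ashlagi}
I.~Ashlagi, Y.~Azar, M.~Charikar, A.~Chiplunkar, O.~Geri, H.~Kaplan, R.~Makhijani, Y.~Wang and R.~Wattenhofer.
Min-cost bipartite perfect matching with delays.
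In \emph{APPROX/RANDOM}, 2017.

\bibitem{ACK}
Y.~Azar, A.~Chiplunkar and H.~Kaplan.
Polylogarithmic bounds on the competitiveness of min-cost perfect matching with delays.
In \emph{SODA}, 2017. arXiv:1610.05155.

\bibitem{AGLSU}
Y.~Azar, J.~Gan, S.~Lewkowicz, X.~Sun and S.~W. Umboh.
Noncrossing is all you need: beyond identical delay functions in online matching with delays on general metrics.
arXiv:2611.05769, 2026.

\bibitem{BBMN}
N.~Bansal, N.~Buchbinder, A.~M\k{a}dry and J.~Naor.
A polylogarithmic-competitive algorithm for the $k$-server problem.
\emph{J. ACM} 62(5), 2015.

\bibitem{BFT}
S.~Bhore, A.~Filtser and C.~D. T\'oth.
Online duet between metric embeddings and minimum-weight perfect matchings.
arXiv:2310.14078, 2023.

\bibitem{BKLS}
M.~Bienkowski, A.~Kraska, H.-H. Liu and P.~Schmidt.
A primal-dual online deterministic algorithm for matching with delays.
arXiv:1804.08097, 2018.

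\bibitem{BKS}
M.~Bienkowski, A.~Kraska and P.~Schmidt.
A match in time saves nine: deterministic online matching with delays.
arXiv:1704.06980, 2017.

\bibitem{BGS}
G.~E. Blelloch, Y.~Gu and Y.~Sun.
Efficient construction of probabilistic tree embeddings.
arXiv:1605.04651, 2016.

\bibitem{BGT}
G.~E. Blelloch, A.~Gupta and K.~Tangwongsan.
Parallel probabilistic tree embeddings, $k$-median, and buy-at-bulk network design.
In \emph{SPAA}, 2012.

\bibitem{CKR}
G.~Calinescu, H.~Karloff and Y.~Rabani.
Approximation algorithms for the 0-extension problem.
In \emph{SODA}, 2001.

\bibitem{Cohen}
E.~Cohen.
Size-estimation framework with applications to transitive closure and reachability.
\emph{J. Comput. Syst. Sci.} 55(3), 1997.

\bibitem{DW}
M.~Dufay and R.~Wattenhofer.
A deterministic polylogarithmic competitive algorithm for matching with delays.
In \emph{SODA}, 2026. arXiv:2510.20588.

\bibitem{EKW}
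Y.~Emek, S.~Kutten and R.~Wattenhofer.
Online matching: haste makes waste!
In \emph{STOC}, 2016. arXiv:1603.03024.

\bibitem{FRT}
J.~Fakcharoenphol, S.~Rao and K.~Talwar.
A tight bound on approximating arbitrary metrics by tree metrics.
\emph{J. Comput. Syst. Sci.} 69(3), 2004.

\bibitem{KN}
N.~Kakimura and T.~Nakayoshi.
Deterministic primal-dual algorithms for online $k$-way matching with delays.
arXiv:2310.18071, 2023.

\bibitem{MWW}
D.~Melnyk, Y.~Wang and R.~Wattenhofer.
Online $k$-way matching with delays and the $H$-metric.
arXiv:2109.06640, 2021.

\end{thebibliography}

\appendix

\section{Proof of Lemma~\ref{lem:reduction}}\label{app:reduction}

Write $f(u,v)=d_H(u,v,\dots,v)$. Axiom $\Delta_H$ with $i=1$ says that
\begin{equation}\label{eq:replace}
d_H(v_1,v_2,\dots,v_k)\le f(v_1,a)+d_H(a,v_2,\dots,v_k).
\end{equation}
In particular $f(u,v)\le f(u,a)+f(a,v)$, so $d(u,v)=\max\{f(u,v),f(v,u)\}$ satisfies the triangle inequality. It is symmetric, and by $O_D$ it vanishes exactly when $u=v$.

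For the upper bound, use \eqref{eq:replace} and $\Pi$ to replace $v_1,\dots,v_k$ by $a$, one at a time. Step $i$ adds $f(v_i,a)\le d(v_i,a)$, and the remaining term is $d_H(a,\dots,a)=0$. For the lower bound, let $u,v\in\{v_1,\dots,v_k\}$. Either case of $\mathcal S_H$ gives $f(u,v)\le(k-1)\,d_H(v_1,\dots,v_k)$, and we take the maximum over $u$ and $v$.\qed

\section{Proof of Lemma~\ref{lem:leaders}}\label{app:leaders}

List $V$ as $p_1,\dots,p_n$ so that the distances $a_i=\min_{u\in S}d(p_i,u)$ are nondecreasing, breaking ties in a fixed way. Call $p_i$ a \emph{record} if it precedes all of $p_1,\dots,p_{i-1}$ in $\pi$. This event has probability $1/i$ and is independent of $\beta$. For any $r$, the points within distance $r$ of $S$ form a prefix of the list, so the first of them in $\pi$ is a record.

For (a), use the list for $S=\{v\}$. Every leader of $v$ is a record. As $r$ grows, the leader moves to a strictly earlier point of $\pi$ at each breakpoint. So the number of breakpoints is one less than the number of distinct leaders, and its expectation is at most $h_n-1$.

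For (b), let $D=\diam S$ and suppose that $c_r$ is not constant on $S$. Let $p_i$ be the first point in $\pi$ within distance $r$ of $S$. It is a record, and $a_i\le r$. Also $r<a_i+D$, since otherwise $p_i$ would be within distance $r$ of every point of $S$ and would be their common leader. Therefore
\[
X\le\sum_{i=1}^n\mathbf 1[p_i\text{ is a record}]\sum_{\text{radii }r}r\cdot\mathbf 1[a_i\le r<a_i+D].
\]
The inner sum depends only on $\beta$, and its expectation is
\[
\int_{-\infty}^{\infty}2^x\cdot\mathbf 1[a_i\le2^x<a_i+D]\,dx=\frac{D}{\ln2}\le\frac32D.
\]
By independence, $\E[X]\le\frac32h_nD$.\qed

\end{document}
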